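# Multiclass Learnability under Adversarial Perturbations: Polyhedral versus Curved Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Every PAC-learnable binary class remains learnable when an adversary perturbs the test input, whatever the perturbation sets. We show that for multiclass classification the answer depends on the shape of the perturbation ball. In any dimension $D\ge3$, PAC learnability implies $\ell_p$-robust learnability **if and only if $p\in\{1,\infty\}$**. For every norm on $\mathbb R^D$ whose sphere has a point of positive curvature, including the Euclidean norm on $\mathbb R^3$, we construct a countable class of DS dimension one whose minimax robust risk is at least $1/2$ at every sample size. For every polyhedral norm, we give a robust learner for all classes of finite DS dimension $d$, with no slack in the radius and no dependence on the number of labels. Under $\ell_1$ and $\ell_\infty$ perturbations it uses $O(dD\log(1/\varepsilon)/\varepsilon)$ examples. For $\ell_\infty$, this is optimal up to the factor $\log(1/\varepsilon)$.

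## 1 Introduction

Adversarially robust learning asks for a predictor that is correct on a whole ball around a random test input. For binary labels, this requirement creates no statistical obstruction. Classes of finite VC dimension are robustly learnable (Montasser et al., 2019), even at the standard PAC rate (Montasser, 2026; Hanneke & Shaeiri, 2026). Neither the norm nor the ambient dimension enters these guarantees.

Many prediction problems, however, have large or unbounded label sets. Their learnability is characterized by the Daniely–Shalev-Shwartz (DS) dimension (Brukhim et al., 2022). The binary robustness arguments rely on the generalization of consistent hypotheses, which can fail for learnable multiclass classes (Daniely et al., 2015). To our knowledge, it has remained undecided whether multiclass learnability implies robust learnability under $\ell_1$, $\ell_2$ or $\ell_\infty$ perturbations.

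We settle this question for all $\ell_p$ norms in all dimensions $D\ge3$. The answer depends on how translates of the ball can meet. Two translates of a polytope that intersect always share one of finitely many prescribed points, and a learner can resolve conflicts at those points. Translates of a curved ball can form arbitrarily large grids of separate contacts, and such grids can hide the target from any learner.

We make three contributions.

1. We show that every curved norm in dimension at least three admits a class of DS dimension one that is not robustly learnable (Theorem 4.5).
2. We show that every polyhedral norm preserves learnability, with an explicit sample bound (Theorem 5.5). Together these results classify the $\ell_p$ norms (Corollary 5.6).
3. We prove that the bound has optimal dependence on $d$ and $D$ for $\ell_\infty$, and on the number of vertices of the ball in fixed dimension (Proposition 5.8).

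The choice of norm can therefore decide whether a multiclass problem is robustly learnable at all.

## 2 Related Works

**Robust PAC Learning.** Feige et al. (2015) and Attias et al. (2022) studied finite perturbation sets. Montasser et al. (2019) handled arbitrary perturbation sets for binary VC classes. They later characterized robust learnability through a graph of conflicts between samples (Montasser et al., 2022), and our learner adopts this viewpoint. Attias & Hanneke (2023) treated real-valued classes of finite fat-shattering dimension, and Ashtiani et al. (2023) studied a relaxation in which the benchmark faces a larger radius than the learner. Most recently, Montasser (2026) and Hanneke & Shaeiri (2026) obtained bounds linear in the VC dimension. These sufficient conditions do not cover general classes of finite DS dimension.

**Multiclass and Partial Classes.** Daniely & Shalev-Shwartz (2014) introduced the DS dimension, Brukhim et al. (2022) proved that it characterizes learnability, and Pabbaraju (2026) determined the optimal sample complexity. Alon et al. (2021) developed the related theory of partial concept classes. Pabbaraju (2024) turned partial classes into multiclass ones by giving each concept a private label, and we use that device.

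**Techniques.** Our hard class is an elementary relative of the square-free pseudo-cubes of Brukhim et al. (2022). Our arrangement of balls resembles Lenz's configuration of two orthogonal circles (see Erdős, 1960). Our learner counts shattered sets as in Pajor (1985) and Alon et al. (2021), and reweights perturbations as in Feige et al. (2015). It pairs perturbations with individual competing outputs, as the deferral losses of Montreuil et al. (2025) do.

## 3 Preliminaries

**Multiclass setting.** Inputs lie in $\mathbb R^D$ and labels in a countable set $\mathcal Y$. A class $\mathcal H\subseteq\mathcal Y^{\mathbb R^D}$ is assumed to have at least two members.

A finite nonempty set $F\subseteq\mathcal Y^n$ is a *pseudo-cube* if, for every member of $F$ and every coordinate, another member differs from it exactly in that coordinate. The *DS dimension* $d_{\rm DS}$ is the supremum of those $n$ for which the restriction of $\mathcal H$ to some $n$ points contains a pseudo-cube. The *Natarajan dimension* $d_{\rm N}$ (Natarajan, 1989) is defined in the same way with products of two-element sets. Thus $1\le d_{\rm N}\le d_{\rm DS}$.

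We use one result on standard learning.

**Theorem 3.1** (Pabbaraju, 2026). *If $d_{\rm DS}<\infty$, there is a learner with the following property. For every realizable distribution and all $\varepsilon,\delta\in(0,1)$, given $m\ge9.64\,(d_{\rm DS}+\log(2/\delta))/\varepsilon$ examples, its error is at most $\varepsilon$ with probability at least $1-\delta$.*

Integrating the tail shows that its expected error is $O(d_{\rm DS}/m)$.

**Robust learning.** Let $K=-K$ be the closed unit ball of a norm $\|\cdot\|$, and write $B(x)=x+K$. The perturbation radius is absorbed into the norm. The robust risk of a predictor $f$ under a distribution $P$ is
$$
R_P(f)=\Pr_{(x,y)\sim P}\big[\exists z\in B(x):f(z)\ne y\big].
$$
We call $P$ *robustly realizable* if $R_P(h)=0$ for some $h\in\mathcal H$.

**Definition 3.2** (Preservation of Learnability). Let
$$
\mathcal E_m(\mathcal H,K)=\inf_{\mathsf A}\ \sup_P\ \mathbb E_{S\sim P^m}R_P(\mathsf A(S)),
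$$
where $\mathsf A$ ranges over randomized, possibly improper learners and $P$ over robustly realizable distributions. Let $\mathcal M_\varepsilon(\mathcal H,K)$ be the least $m$ with $\mathcal E_m\le\varepsilon$, or $\infty$ if there is none. We say that $K$ *preserves learnability* if $\mathcal M_\varepsilon(\mathcal H,K)<\infty$ for every $\varepsilon>0$ and every class of finite DS dimension.

Our lower bounds use finitely supported distributions. In the upper bounds we make the customary assumption that the events considered are measurable, which is automatic for countably supported distributions.

**Shapes of balls.** A norm is *polyhedral* if $K$ is a polytope.

**Definition 3.3** (Curved Norm). A norm is *curved* if there are $w\in\partial K$ and linear coordinates $(u,t)\in\mathbb R^{D-1}\times\mathbb R$ such that, near the origin,
$$
K-w=\{(u,t):t\ge\varphi(u)\},\qquad \varphi(u)=|u|^2+o(|u|^2).
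$$
Here $|\cdot|$ denotes Euclidean length.

Every $\ell_p$ norm with $1<p<\infty$ is curved. At a boundary point with no zero coordinate, $\sum_i|x_i|^p$ is smooth, with nonzero gradient and positive definite Hessian. The implicit function theorem and a linear change of coordinates then give Definition 3.3.

## 4 Curved Norms Do Not Preserve Learnability

**Motivation.** If two balls with different labels intersect, no predictor is robustly correct on both. A hard problem should contain many such conflicts. However, a point that lies in many balls of both labels may help to shatter a large set. We therefore seek configurations in which each conflicting point belongs to exactly one ball of each label.

**Contact Grids.**

**Definition 4.1** (Contact Grid). A *contact grid of order $g$* consists of points $p_1,\dots,p_g,q_1,\dots,q_g$ such that the $g^2$ sets $B(p_a)\cap B(q_b)$ are nonempty and pairwise disjoint.

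**Lemma 4.2** (Curvature Gives Grids). *If $D\ge3$, every curved norm on $\mathbb R^D$ has contact grids of all orders.*

We prove this in Appendix B.1. After rescaling, the relevant parts of the balls look like paraboloids. Upward paraboloids placed along one horizontal axis can all touch downward paraboloids placed along another.

**A Hard Class.** We index the balls of a grid by rows of an array. Give $v\in\mathbb Z_8=\{0,\dots,7\}$ the *color* $\lfloor v/2\rfloor\bmod2$. For $s\ge2$, let $\Omega_s$ be the set of arrays $\omega=(\omega_{ij})_{i\ne j\in[s]}$ over $\mathbb Z_8$ satisfying two conditions:

- $\omega_{ij}-\omega_{ji}=\pm1$ for all $i\ne j$;
- all entries of row $i$ have the same color, denoted $y_i(\omega)$.

**Lemma 4.3** (Flips without Squares). *The set $\Omega_s$ is nonempty and has the following properties.*

*(i) For every $i$, there is an involution $\sigma_i$ of $\Omega_s$ that changes the color of row $i$ and leaves all other rows unchanged.*

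*(ii) Let $i\ne j$. Let $A_0,A_1$ be candidates for row $i$ with colors $0,1$, and let $A'_0,A'_1$ be such candidates for row $j$. At least one of the four pairs $(A_y,A'_{y'})$ occurs in no array of $\Omega_s$.*

The proof is in Appendix B.2. Property (i) hides unobserved rows from the learner, while property (ii) keeps the DS dimension small.

**Lemma 4.4** (Grids Force Large Samples). *Suppose $K$ has a contact grid of order $g\ge4$. For every $d\ge1$, there is a finite class $\mathcal H$ with $d_{\rm DS}\le d$ such that*
$$
\mathcal M_\varepsilon(\mathcal H,K)\ge\frac{d\,\lfloor\log_4g\rfloor}{8\varepsilon}\qquad\text{for all }\varepsilon\in(0,1/4].
$$

The construction is given in Appendix B.3. Applying it to grids of growing order yields our first main result, proved in Appendix B.4.

**Theorem 4.5** (Failure under Curved Norms). *Let $D\ge3$ and let $K$ be the ball of a curved norm.*

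*(a) There is a countable class $\mathcal H$ with $d_{\rm DS}=1$ and $\mathcal E_m(\mathcal H,K)\ge1/2$ for every $m$.*

*(b) For every $J\ge256$, there is a finite class with $d_{\rm DS}=1$ and at most $J$ labels such that*
$$
\mathcal M_\varepsilon(\mathcal H,K)\ge\frac{\lfloor\sqrt{\log_4J}\rfloor-1}{8\varepsilon}\qquad\text{for all }\varepsilon\in(0,1/4].
$$

Without an adversary, all of these classes can be learned from $O(1/\varepsilon)$ examples. Part (b) shows that the separation is already present with finitely many labels.

## 5 Robust Learning under Polyhedral Norms

We now construct a learner that certifies a collection of labeled balls, no two of which conflict, and predicts their labels on them.

### 5.1 Reducing Conflicts to Finitely Many Probes

**Tip Sets.**

**Definition 5.1** (Tip Set). A *tip set* of $K$ is a finite set $V=-V\subseteq K$ with $V+K=2K$.

If $B(x)$ meets $B(x')$, then $x'-x\in2K$, so $x'-x-v\in K$ for some $v\in V$. For this $v$,
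$$
x+v\in B(x)\cap B(x'),\qquad x'-v\in B(x)\cap B(x'). \tag{1}
$$
Thus each of the two balls has a tip inside the other.

**Lemma 5.2** (Tip Sets of Polytopes). *The ball $K$ has a tip set if and only if it is a polytope. If $K$ has $N$ vertices, one can take $|V|\le\binom{N+D}{D+1}$. For $\ell_1$ one can take $|V|\le8^D$, and for $\ell_\infty$ one can take $|V|=2^D$.*

Appendix B.5 contains the proof.

**Probes.** Predicting correctly at the tips of a ball does not ensure correctness on the rest of it. Moreover, the two points in (1) usually differ, so predictions at tips need not resolve a conflict. We instead compare the support for a label on a *whole ball* with the support for a rival label at a *single point*.

**Definition 5.3** (Opposed Probes). A *probe* is a tuple $\xi=(x,y,z,y')$ with $z\in B(x)$ and $y'\ne y$. Two probes $(x,y,z,y')$ and $(x',y',z',y)$ are *opposed* if $z\in B(x')$ and $z'\in B(x)$.

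**Lemma 5.4** (Learning to Accept Probes). *Let $n\ge d_{\rm N}$. There is a randomized procedure that maps $n$ probes to a set $\mathcal A$ of probes containing no opposed pair. If its inputs are drawn independently from a distribution $Q$ whose $(x,y)$-marginal is robustly realizable, then*
$$
\mathbb E\,Q(\mathcal A^c)\le\frac{d_{\rm N}\log_2(en/d_{\rm N})}{n}.
$$

We prove this in Appendix B.6. The absence of opposed pairs holds for all probes, including those outside the support of $Q$.

### 5.2 Theoretical Guarantees

The learner, stated in Appendix A, has three stages. It first applies a standard learner on a net of $\mathbb R^D$, which leaves each input with at most $9^D$ rival labels. It then applies Lemma 5.4 repeatedly, increasing the weight of rejected probes. Finally, it certifies examples that agree with the first stage and whose probes each win a majority of the rounds.

**Theorem 5.5** (Polyhedral Norms Preserve Learnability). *There is an absolute constant $C$ such that, for every ball $K$ with tip set $V$, every class of finite DS dimension and every $\varepsilon\in(0,1/2]$,*
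$$
\mathcal M_\varepsilon(\mathcal H,K)\le C\,\frac{d_{\rm DS}+d_{\rm N}\,(D+\log|V|)\log(1/\varepsilon)}{\varepsilon}.
$$
*In particular, $O\big((d_{\rm DS}+d_{\rm N}D\log(1/\varepsilon))/\varepsilon\big)$ examples suffice for $\ell_1$ and $\ell_\infty$ balls of any radius.*

The analysis is in Appendix B.7. Combining Theorems 4.5 and 5.5 gives the classification.

**Corollary 5.6** ($\ell_p$ Dichotomy). *Let $D\ge3$ and $1\le p\le\infty$. An $\ell_p$ ball of positive radius in $\mathbb R^D$ preserves learnability if and only if $p\in\{1,\infty\}$.*

**Remark 5.7.** The same dichotomy holds for binary partial concept classes of finite VC dimension. For the negative direction, read the private labels of Appendix B.3 as "undefined". For the positive direction, omit the first stage and use $\{0,1\}$ as the list of rival labels. The proof of Lemma 5.4 does not require total hypotheses.

### 5.3 Tightness of the Sample Complexity

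Theorem 5.5 depends on the ambient dimension and on the complexity of the polytope. Contact grids show that both dependences are needed.

**Proposition 5.8** (Lower Bounds for Polytopes). *Let $d\ge1$ and $\varepsilon\in(0,1/4]$.*

*(a) For $\ell_\infty$ on $\mathbb R^D$ with $D\ge4$, some class with $d_{\rm DS}\le d$ has $\mathcal M_\varepsilon\ge d\lfloor D/4\rfloor/(8\varepsilon)$.*

*(b) For $D\ge3$ and $g\ge4$, there are a polyhedral ball with at most $4g^2+2D$ vertices and a class with $d_{\rm DS}\le d$ such that $\mathcal M_\varepsilon\ge d\lfloor\log_4g\rfloor/(8\varepsilon)$.*

*Proof.* By Lemma 4.4, it suffices to exhibit contact grids.

(a) Put $r=\lfloor D/2\rfloor$. For $a,b\in\{-1,1\}^r$, let $p_a=(2a,0)$ and $q_b=(0,2b)$, appending a zero coordinate if $D$ is odd. The unit cubes around $p_a$ and $q_b$ intersect, and every common point has first $2r$ coordinates $(a,b)$. This is a grid of order $2^r$.

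(b) Take a Euclidean grid of order $g$ and choose $z_{ab}\in B(p_a)\cap B(q_b)$. Let $K'$ be the convex hull of the vectors $\pm(z_{ab}-p_a)$, $\pm(z_{ab}-q_b)$ and $\pm e_1,\dots,\pm e_D$. Since $K'$ lies in the Euclidean ball, the intersections for $K'$ remain disjoint. They still contain the points $z_{ab}$. ∎

**Comparison with binary classification.** At a fixed accuracy $\varepsilon\le1/4$, the worst-case $\ell_\infty$-robust sample complexity at DS dimension $d$ is $\Theta(dD)$ for $D\ge4$. In fixed dimension $D\ge3$, the worst case over balls with at most $N$ vertices is $\Theta(d\log N)$ as $N$ grows. For binary classes of VC dimension $d$, both quantities are $O(d)$ (Montasser, 2026).

## 6 Conclusion

We determined which $\ell_p$ norms preserve multiclass learnability in dimension at least three. Polyhedral norms always do, while a single point of positive curvature allows a class of DS dimension one to become unlearnable.

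Our results do not decide the case of non-polyhedral norms in the plane, or of norms that are neither polyhedral nor curved. They leave a factor $\log(1/\varepsilon)$ between the $\ell_\infty$ bounds and do not give the optimal dependence on $D$ for $\ell_1$. The guarantees are statistical, and we make no claim of computational efficiency.

## Appendix A: Algorithm

Fix a maximal set $\Lambda\subset\mathbb R^D$ whose distinct points are at distance greater than $1$. By maximality, we can assign to each $x$ a point $\pi(x)\in\Lambda\cap B(x)$. The balls of radius $1/2$ around the points of $\Lambda$ are disjoint. Comparing volumes, at most $7^D$ points of $\Lambda$ lie within distance $3$ of any $x$.

Fix also a two-element set $\mathcal Y_0\subseteq\mathcal Y$. Its only role is to make the probe sets below nonempty.

**Algorithm 1.** The parameters are $m_0$, $n$, $k=9^D|V|$ and $T=\lceil4\log_2k\rceil$.

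1. Draw $m_0$ examples $(x,y)$. Run the learner of Theorem 3.1 on the pairs $(\pi(x),y)$ to obtain $f_0$. Define
$$
L(x)=\mathcal Y_0\cup\{f_0(\lambda):\lambda\in\Lambda,\ \|\lambda-x\|\le3\},
$$
$$
\Pi(x,y)=\{(x,y,x+v,y'):v\in V,\ y'\in L(x)\setminus\{y\}\}.
$$
Then $1\le|\Pi(x,y)|\le k$. Set $c_0(\xi)=0$ for every probe $\xi$.

2. For $r=1,\dots,T$:
   - Draw $n$ fresh examples. For each example $(x,y)$, independently draw $\xi\in\Pi(x,y)$ with probability proportional to $2^{c_{r-1}(\xi)}$.
   - Apply Lemma 5.4 to these probes to obtain $\mathcal A_r$.
   - Set $c_r(\xi)=c_{r-1}(\xi)+\mathbf 1[\xi\notin\mathcal A_r]$ for every probe $\xi$.

3. Call $(x,y)\in\mathbb R^D\times\mathcal Y$ *certified* if $f_0(\pi(x))=y$ and $c_T(\xi)<T/2$ for all $\xi\in\Pi(x,y)$. Return the predictor $f$ that equals $y$ on $B(x)$ for every certified $(x,y)$, and equals a fixed label elsewhere.

Appendix B.7 shows that $f$ is well defined.

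## Appendix B: Proofs

### B.1 Proof of Lemma 4.2

Fix $g\ge1$. Put $C=K-w$ and $\theta=1/(32g^2)$.

Near the origin, every nonzero point of $C$ has $t>0$. By convexity, this holds throughout $C$. By compactness, the caps $C\cap\{t\le\tau\}$ shrink to $\{0\}$ as $\tau\downarrow0$. Definition 3.3 therefore gives some $\tau>0$ with
$$
\{(1+\theta)|u|^2\le t\le\tau\}\ \subseteq\ C\cap\{t\le\tau\}\ \subseteq\ \{(1-\theta)|u|^2\le t\}. \tag{2}
$$
The linear maps $(u,t)\mapsto(\lambda u,\lambda^2t)$ preserve both paraboloids. After changing coordinates, we may thus assume $\tau=4g^2+1$.

Since $D\ge3$, there are orthonormal vectors $e_1,e_2\in\mathbb R^{D-1}$. For $a,b\in[g]$, set
$$
p_a=(2ae_1,\,-2a^2)-w,\qquad q_b=(2be_2,\,2b^2+\tfrac14)+w,\qquad u_{ab}=ae_1+be_2 .
$$
As $K=-K$, a point $(u,t)$ belongs to $B(p_a)\cap B(q_b)$ exactly when
$$
(u-2ae_1,\ t+2a^2)\in C\quad\text{and}\quad(2be_2-u,\ 2b^2+\tfrac14-t)\in C. \tag{3}
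$$

*The intersections are nonempty.* Take $u=u_{ab}$ and $t=b^2-a^2+\frac18$. Both vectors in (3) have squared horizontal length $a^2+b^2$ and height $a^2+b^2+\frac18\le\tau$. Since $\theta(a^2+b^2)\le\frac1{16}$, both lie in $C$ by (2).

*The intersections are disjoint.* Suppose (3) holds. The two heights are nonnegative and sum to $2(a^2+b^2)+\frac14\le\tau$, so the second inclusion in (2) applies to both vectors. We add the resulting inequalities and use the identity
$$
|u-2ae_1|^2+|u-2be_2|^2=2|u-u_{ab}|^2+2(a^2+b^2).
$$
This gives
$$
2(1-\theta)|u-u_{ab}|^2\le\tfrac14+2\theta(a^2+b^2)\le\tfrac38 .
$$
Hence $|u-u_{ab}|^2\le6/31<1/4$. Distinct points $u_{ab}$ are at distance at least $1$, so $u$ determines $(a,b)$. ∎

### B.2 Proof of Lemma 4.3

The array with $\omega_{ij}=0$ and $\omega_{ji}=1$ for all $i<j$ belongs to $\Omega_s$.

(i) Let $\sigma_i$ replace $\omega_{ij}$ by $2\omega_{ji}-\omega_{ij}$ for every $j\ne i$. This map is an involution, and it negates each difference $\omega_{ij}-\omega_{ji}$. Every entry of row $i$ changes by $\pm2$ and therefore changes color. The new array belongs to $\Omega_s$, and its other rows are unchanged.

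(ii) Let $v_0,v_1$ be the $j$-th entries of $A_0,A_1$, and let $v'_0,v'_1$ be the $i$-th entries of $A'_0,A'_1$. Their colors give $v_0\ne v_1$ and $v'_0\ne v'_1$. If all four pairs occurred, then $v_0$ and $v_1$ would have two common neighbors in the cycle $\mathbb Z_8$. This is impossible, because that cycle contains no $4$-cycle. ∎

### B.3 Proof of Lemma 4.4

Let $s=\lfloor\log_4g\rfloor+1$. For each row index there are $4^{s-1}\le g$ possible rows of each color.

**The class for $d=1$.** Take $s$ translates of the grid, called *sites*, so far apart that balls of different sites are disjoint. At site $i$, assign distinct centers $p_a$ to the rows of color $0$ and distinct centers $q_b$ to the rows of color $1$. Let $x_i(\omega)$ be the center assigned to row $i$ of $\omega$.

Give every $\omega\in\Omega_s$ a private label $\star_\omega\notin\{0,1\}$, and define
$$
h_\omega(z)=\begin{cases}y_i(\omega)&\text{if }z\in B(x_i(\omega))\text{ for some }i,\\ \star_\omega&\text{otherwise.}\end{cases}
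$$
Let $\mathcal H_s=\{h_\omega:\omega\in\Omega_s\}$.

**Its DS dimension is one.** Suppose that the restriction of $\mathcal H_s$ to two points $z,z'$ contains a pseudo-cube $F$. A private label in one coordinate determines the hypothesis, and hence the other coordinate. No member of $F$ can therefore contain a private label. It follows that $F=\{0,1\}^2$.

In particular, $z$ receives both labels $0$ and $1$, so it lies in an intersection $B(p_a)\cap B(q_b)$ at some site $i$. These intersections are disjoint, so $z$ lies in no other ball. Thus there are rows $A_0,A_1$ of colors $0,1$ such that
$$
h_\omega(z)=y\iff\text{row $i$ of $\omega$ equals }A_y\qquad(y\in\{0,1\}).
$$
The same holds for $z'$ at some site $j$, with rows $A'_0,A'_1$. If $i=j$, the pattern $(0,1)$ cannot occur, since a row has only one color. If $i\ne j$, Lemma 4.3(ii) excludes one of the four patterns. Both cases contradict $F=\{0,1\}^2$.

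**General $d$.** Partition $\mathbb R^D$ into $d$ regions, each containing a translate of the entire construction. For $\boldsymbol\omega\in\Omega_s^d$, use the translate of $h_{\omega^{(r)}}$ on region $r$. A coordinate projection of a pseudo-cube is a pseudo-cube. A set of points carrying a pseudo-cube therefore has at most one point in each region, and $d_{\rm DS}\le d$.

There are now $ds$ sites. Each site $i$ has an example $(x_i(\boldsymbol\omega),y_i(\boldsymbol\omega))$ and an involution $\sigma_i$ that changes only that example.

**The risk.** Fix a probability vector $\mu$ on the sites. Let $P_{\boldsymbol\omega}$ give mass $\mu_i$ to the example at site $i$. This distribution is robustly realizable. Draw $\boldsymbol\omega$ uniformly.

Condition on the learner's randomness and on the sites of the $m$ training examples. If site $i$ is absent from the sample, then $\boldsymbol\omega$ and $\sigma_i\boldsymbol\omega$ produce the same sample and hence the same predictor. Their balls at site $i$ intersect and have different labels, so the predictor is robustly wrong on at least one of them. Averaging over these pairs shows that
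$$
\mathcal E_m\ge\frac12\sum_i\mu_i(1-\mu_i)^m. \tag{4}
$$
For uniform $\mu$, this yields
$$
\mathcal E_m\ge\frac12\Big(1-\frac{m}{ds}\Big). \tag{5}
$$

Suppose now that $\mathcal E_m\le\varepsilon\le1/4$. By (5), $m\ge ds/2$. We may therefore give mass $1/(2m)$ to each of $ds-1$ sites and the remaining mass to the last one. Since $(1-\frac1{2m})^m\ge\frac12$, inequality (4) gives
$$
\varepsilon\ge\frac{ds-1}{8m}\ge\frac{d(s-1)}{8m}.
$$
This is the claimed bound. ∎

### B.4 Proof of Theorem 4.5

By Lemma 4.2, the class $\mathcal H_s$ of Appendix B.3 can be built for every $s\ge2$.

(a) Place these constructions in pairwise disjoint regions, use distinct private labels throughout, and let $\mathcal H=\bigcup_{s\ge2}\mathcal H_s$. Each hypothesis takes its private label everywhere outside its own balls. The class and its label set are countable.

As before, a pseudo-cube on two points contains no private label and must equal $\{0,1\}^2$. A point receives labels in $\{0,1\}$ from at most one class $\mathcal H_s$. All four patterns would therefore come from the same $\mathcal H_s$, which Appendix B.3 excludes. Thus $d_{\rm DS}=1$.

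By (5), $\mathcal E_m(\mathcal H,K)\ge\frac12(1-m/s)$ for every $s$. Letting $s\to\infty$ proves (a).

(b) Each unordered pair $\{i,j\}$ allows at most $16$ choices of $(\omega_{ij},\omega_{ji})$. Hence $\mathcal H_s$ uses at most $16^{s(s-1)/2}+2\le4^{s^2}$ labels. Take $s=\lfloor\sqrt{\log_4J}\rfloor\ge2$ and apply the bound $\mathcal M_\varepsilon\ge(s-1)/(8\varepsilon)$ from Appendix B.3. ∎

### B.5 Proof of Lemma 5.2

Suppose $V$ is a tip set and $u$ is an extreme point of $K$. Write $2u=v+v'$ with $v\in V$ and $v'\in K$. Extremality forces $v=u$. Thus $K$ has finitely many extreme points and is a polytope.

Conversely, suppose $K$ has $N$ vertices. Let $V$ consist of all averages of $D+1$ vertices, with repetitions allowed. Then $V=-V\subseteq K$, $V+K\subseteq2K$ and $|V|\le\binom{N+D}{D+1}$.

By Carathéodory's theorem, any $x\in2K$ can be written as $x=\sum_{i=0}^D2\lambda_iu_i$, with vertices $u_i$ and convex weights $\lambda_i$. We have
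$$
\sum_{i=0}^D\lfloor2(D+1)\lambda_i\rfloor\ge2(D+1)-(D+1)=D+1.
$$
So there are integers $0\le n_i\le2(D+1)\lambda_i$ with sum $D+1$. The point $v=\sum_in_iu_i/(D+1)$ belongs to $V$, and
$$
x-v=\sum_i\Big(2\lambda_i-\frac{n_i}{D+1}\Big)u_i
$$
is a convex combination of vertices. Hence $x\in V+K$.

For $\ell_1$, we have $N=2D$ and $\binom{3D}{D+1}\le8^D$. For $\ell_\infty$, the set $\{-1,1\}^D$ is a tip set because $\{-1,1\}+[-1,1]=[-2,2]$. ∎

### B.6 Proof of Lemma 5.4

Write the input probes as $\xi_i=(x_i,y_i,z_i,y'_i)$ for $i\in[n]$. For $\mathcal G\subseteq\mathcal H$ and a set or point $U$, let $\mathcal G[U\to y]$ consist of the hypotheses in $\mathcal G$ that equal $y$ on $U$.

Say that $\mathcal G$ *shatters* $I\subseteq[n]$ if the vectors $(h(z_j))_{j\in I}$, for $h\in\mathcal G$, include all of $\prod_{j\in I}\{y_j,y'_j\}$. The empty set is shattered exactly when $\mathcal G\ne\emptyset$. The points indexed by a shattered set are necessarily distinct, so $|I|\le d_{\rm N}$.

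Let $N_i(\mathcal G)$ be the number of subsets of $\{i+1,\dots,n\}$ shattered by $\mathcal G$. This number is nondecreasing in $\mathcal G$, and
$$
N_{i-1}(\mathcal G)\ge N_i(\mathcal G[z_i\to y_i])+N_i(\mathcal G[z_i\to y'_i]). \tag{6}
$$
Indeed, $\mathcal G$ shatters every set $I$ shattered by either subclass. If both subclasses shatter $I$, then $\mathcal G$ also shatters $I\cup\{i\}$.

**The procedure.** Put $\mathcal G_0=\mathcal H$ and $\mathcal G_i=\mathcal G_{i-1}[B(x_i)\to y_i]$. Define
$$
\mathcal A^{(i)}=\Big\{(x,y,z,y'):\ N_i\big(\mathcal G_{i-1}[B(x)\to y]\big)>N_i\big(\mathcal G_{i-1}[z\to y']\big)\Big\}.
$$
Return $\mathcal A^{(i)}$ for a uniformly random $i\in[n]$.

**No opposed pair is accepted.** Suppose $(x,y,z,y')$ and $(x',y',z',y)$ are opposed and both belong to $\mathcal A^{(i)}$. Write $\mathcal G=\mathcal G_{i-1}$. Since $z\in B(x')$ and $z'\in B(x)$, monotonicity gives
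$$
\begin{aligned}
N_i(\mathcal G[B(x)\to y])&>N_i(\mathcal G[z\to y'])\ge N_i(\mathcal G[B(x')\to y'])\\
&>N_i(\mathcal G[z'\to y])\ge N_i(\mathcal G[B(x)\to y]),
\end{aligned}
$$
a contradiction.

**Few probes are rejected.** Let $\Phi_i=N_i(\mathcal G_i)$. As $z_i\in B(x_i)$, we have $\mathcal G_i\subseteq\mathcal G_{i-1}[z_i\to y_i]$. By (6),
$$
\Phi_{i-1}\ge\Phi_i+N_i(\mathcal G_{i-1}[z_i\to y'_i]).
$$
Thus $\Phi_{i-1}\ge\Phi_i$ always, and $\Phi_{i-1}\ge2\Phi_i$ whenever $\xi_i\notin\mathcal A^{(i)}$.

Robust realizability implies that $\mathcal G_n\ne\emptyset$ almost surely, so $\Phi_n=1$. Also,
$$
\Phi_0\le\sum_{j\le d_{\rm N}}\binom nj\le(en/d_{\rm N})^{d_{\rm N}}.
$$
Therefore, almost surely,
$$
\sum_{i=1}^n\mathbf 1[\xi_i\notin\mathcal A^{(i)}]\le d_{\rm N}\log_2(en/d_{\rm N}).
$$
The set $\mathcal A^{(i)}$ depends only on the probes $\xi_j$ with $j\ne i$. Hence $\Pr[\xi_i\notin\mathcal A^{(i)}]=\mathbb E\,Q((\mathcal A^{(i)})^c)$. Taking expectations and dividing by $n$ completes the proof. ∎

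### B.7 Proof of Theorem 5.5

**The output is well defined.** Suppose $(x,y)$ and $(x',y')$ are certified, $y\ne y'$, and their balls intersect. Then $\|\pi(x')-x\|\le3$, so $y'=f_0(\pi(x'))\in L(x)$. Likewise, $y\in L(x')$.

Choose $v\in V$ as in (1). The probes
$$
(x,y,x+v,y')\in\Pi(x,y),\qquad(x',y',x'-v,y)\in\Pi(x',y')
$$
are opposed. Each belongs to more than half of the sets $\mathcal A_1,\dots,\mathcal A_T$, so some $\mathcal A_r$ contains both. This contradicts Lemma 5.4.

Thus $f$ is well defined and is robustly correct on every certified example. It remains to bound the probability that an independent test example $(x,y)\sim P$ is not certified.

**The first stage.** Since $\pi(x)\in B(x)$, the distribution of $(\pi(x),y)$ is realizable by $\mathcal H$. By Theorem 3.1, some $m_0=O(d_{\rm DS}/\varepsilon)$ ensures
$$
\Pr[f_0(\pi(x))\ne y]\le\varepsilon/2.
$$

**The second stage.** Put $\eta=d_{\rm N}\log_2(en/d_{\rm N})/n$. Let $\rho_r(x,y)$ be the probability that a probe drawn from $\Pi(x,y)$ with weights $2^{c_{r-1}}$ lies outside $\mathcal A_r$.

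Conditionally on $f_0$ and the earlier rounds, the probes of round $r$ are independent and identically distributed, with $(x,y)$-marginal $P$. Lemma 5.4 therefore gives $\mathbb E\,\rho_r(x,y)\le\eta$.

The total weight $Z_r=\sum_{\xi\in\Pi(x,y)}2^{c_r(\xi)}$ satisfies
$$
Z_0\le k\le2^{T/4},\qquad Z_r=(1+\rho_r)Z_{r-1}.
$$
If some $\xi\in\Pi(x,y)$ has $c_T(\xi)\ge T/2$, then
$$
2^{T/2}\le Z_T\le2^{T/4}\exp\Big(\sum_{r=1}^T\rho_r\Big),
$$
so $\sum_r\rho_r\ge(T\ln2)/4$. By Markov's inequality, this event has probability at most $4\eta/\ln2<6\eta$.

**The sample size.** Combining the two stages gives $\mathbb E\,R_P(f)\le\varepsilon/2+6\eta$. For a sufficiently large absolute constant $C'$, the choice $n=\lceil C'd_{\rm N}\log(1/\varepsilon)/\varepsilon\rceil$ ensures $n\ge d_{\rm N}$ and $\eta\le\varepsilon/12$. The expected robust risk is then at most $\varepsilon$.

The algorithm uses $m_0+Tn$ examples, where $T=O(D+\log|V|)$. This proves the general bound, and Lemma 5.2 gives the bounds for $\ell_1$ and $\ell_\infty$. ∎
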